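\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MSF}{\mathcal{MSF}}
\newcommand{\OTS}{\mathcal{OTS}}

\title{Short Hardness Proofs for DC-Switching Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann, Grastien and Van Hentenryck showed that maximum switching flow (MSF) and optimal transmission switching (OTS) are hard to approximate in the Linear DC model with minimum demands.
We derive both results from the NP-hardness of Hamiltonian Path, each by adding one bus to the same network.
No earlier inapproximability theorem is used.
Unless $\mathrm{P}=\mathrm{NP}$, the argument excludes the factor $2^{n^c}$ for every fixed $c$, where $n$ is the number of buses and numbers are written in binary.
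This holds for feasible planar networks with maximum degree $3$ and unit susceptances.
We also give short proofs of their NP-hardness results for cacti, 2-level trees and planar networks.
\end{abstract}

\tableofcontents

\section{Introduction}
This report concerns line switching in the Linear DC model, with lower and upper bounds on each demand.
After choosing which lines to disconnect, one wants to meet the demands (FEAS), to serve as much load as possible (MSF), or to pay as little as possible for generation (OTS).

The main result of Lehmann, Grastien and Van Hentenryck \cite[Theorems~3 and~4]{LGV14} is that neither optimization problem has a constant-factor approximation.
For MSF they exclude the factor $2^{(\log n)^{1-\epsilon}}$ unless NP has quasi-polynomial time algorithms.
They build a network whose optimum tracks the length of a longest path, and then apply the inapproximability of Longest Path \cite{KMR97}, which rests on the PCP theorem.
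For OTS they use a different network and the inapproximability of Minimum 3-Dimensional Assignment.

We replace both arguments by an elementary one, in which the network only has to answer a yes/no question.
A load needs $k+1$ units of power, and a base network can deliver the last unit exactly when a given graph has a Hamiltonian path.
One more bus offers a second way to deliver that unit, at a high price.
For OTS this bus is an expensive generator.
For MSF it is a very large load, which can be served in full only if its line to the first load is switched off.
The whole proof is in Section~\ref{sec:approx} and can be read directly after Section~\ref{sec:def}.
It excludes larger factors, assumes only $\mathrm{P}\neq\mathrm{NP}$, and uses fewer generators.
Like the reductions it replaces, it uses one load with a positive minimum demand.
We do not claim these factors for networks without minimum demands.

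Several ingredients come from earlier work.
Detecting a long path by the phase angle across a parallel connection is the idea of \cite[Sections~6 and~7]{LGV14}; see also \cite[Theorem~2]{LGV15}.
Charging for unserved demand through an extra generator appears in \cite[Lemma~2]{LGV14}, where it is used for exact optimization only.
Turning Hamiltonicity into a gap with one large number goes back to Sahni and Gonzalez \cite{SG76}.
What we add is the one-bus construction that produces such a gap for MSF, and the observation that the same base network settles OTS.
The only earlier proofs of the two theorems that we know are those of \cite{LGV14}.
Related complexity questions are treated in \cite{Leh17,GRW18}, whose proofs we have not compared with ours.

For completeness we also prove the remaining hardness results of \cite{LGV14}.
The reductions for cacti and 2-level trees are trimmed versions of theirs.
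They fix phase angles by congesting all lines at a load, a device also used by Kocuk et al.\ \cite{KJD16}.
Table~\ref{tbl:overview} lists the results, which together cover every row of \cite[Table~1]{LGV14}.
The suffix 3 bounds the degree, a number of loads or generators is an upper bound, and $*$ means no bound.
The hardness proofs use nothing beyond the NP-hardness of Subset Sum, of Hamiltonian Path and of Hamiltonian Cycle in cubic planar graphs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
problem & graph structure & loads & generators & complexity & reference\\
\hline\hline
all three & cacti3 & $*$ & $*$ & NP-hard & Theorem~\ref{thm:cacti}\\
all three & 2-level tree & $*$ & 1 & NP-hard & Theorem~\ref{thm:tree}\\
all three & planar3 & 1 & 1 & strongly NP-hard & Corollary~\ref{cor:planar}\\
MSF & planar3 & 2 & 1 & NP-hard within $2^{n^c}$ & Thm.~\ref{thm:msf}, Cor.~\ref{cor:planar}\\
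OTS & planar3 & 1 & 2 & NP-hard within $2^{n^c}$ & Thm.~\ref{thm:ots}, Cor.~\ref{cor:planar}\\
\hline
\end{tabular}
\caption{Summary of the results.}
\label{tbl:overview}
\end{table}

\section{Definitions}\label{sec:def}
We recall the model and the problems of \cite{LGV14} and keep their notation.

\subsection{Linear DC Network}
\begin{definition}
A \emph{network} $\N=(N,E,\underline{L},\overline{L},\overline{G},c)$ is a simple graph with buses $N$ and lines $E$.
Each bus $i$ has demand bounds $\underline{L}_i\le\overline{L}_i$, a generation bound $\overline{G}_i$ and a cost $c_i$, all nonnegative.
Each line $[ij]$ has a capacity $s>0$ and a susceptance $b>0$, displayed as $[ij]_s^b$.
Bus $i$ is a \emph{generator} if $\overline{G}_i>0$ and a \emph{load} if $\overline{L}_i>0$.
\end{definition}

\subsection{Power Flow Equations}
A solution switches each line \emph{on} or \emph{off} and gives each bus a phase angle $\Theta_i$, a generation $G_i$ and a load $L_i$.
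The flow from $i$ to $j$ on $[ij]_s^b$ is $p_{ij}:=b(\Theta_j-\Theta_i)$ if the line is on, and $0$ otherwise.
Power thus moves towards larger angles.

\begin{definition}
A solution is \emph{feasible} if $|p_{ij}|\le s$ on every line $[ij]_s^b$, and every bus $i$ satisfies
\[
\underline{L}_i\le L_i\le\overline{L}_i,\qquad 0\le G_i\le\overline{G}_i,\qquad \sum_{j:\,[ij]\in E}p_{ij}=G_i-L_i .
\]
The last equation is called \emph{conservation} at $i$.
A line is \emph{congested} if $|p_{ij}|=s$.
\end{definition}

\subsection{The Switching Problems}
\begin{definition}
FEAS asks whether $\N$ is \emph{feasible}, that is, has a feasible solution.
$\MSF(\N)$ is the maximum of $\sum_i L_i$ and $\OTS(\N)$ is the minimum of $\sum_i c_iG_i$ over all feasible solutions.
The decision versions ask for a feasible solution of value at least $x$ (MSF) or at most $x$ (OTS).
\end{definition}

A \emph{$\rho$-approximation} is a polynomial-time algorithm that, given a feasible network, returns a feasible solution of value at least $\MSF(\N)/\rho$, respectively at most $\rho\cdot\OTS(\N)$.

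\subsection{Notational Conventions}
Parameters are rational and written in binary.
An omitted susceptance is $1$ and an omitted bus parameter is $0$.
A bus has \emph{demand $d$} if $\underline{L}_i=\overline{L}_i=d$.
When we call a bus of a construction a generator, its generation bound is the total capacity of its lines, so the bound never needs checking.
Paths are simple, and their length is their number of edges.

\section{Relationship between the Switching Problems}
The following remark lets us prove exact hardness for FEAS alone.

\begin{lemma}\label{lem:feas}
On any class of networks, FEAS reduces to the decision versions of MSF and OTS.
All three decision problems are in NP.
\end{lemma}
\begin{proof}
Every feasible solution meets the threshold $x=0$ for MSF and the threshold $x=\sum_i c_i\overline{G}_i$ for OTS.
Once the set of lines that are on has been guessed, each problem is a linear program.
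\end{proof}

\section{Cacti Networks}
This section treats cacti, the connected graphs in which no edge lies on two cycles.
The proof in \cite{LGV14} uses one kind of triangle to make choices and another to enforce the target.
The second kind can do both jobs.

Here and in the next section we reduce from the NP-complete \emph{Subset Sum} problem \cite{GJ79}: given positive integers $a_1,\dots,a_n,w$, decide whether $\sum_{i\in I}a_i=w$ for some $I\subseteq\{1,\dots,n\}$.

\begin{theorem}\label{thm:cacti}
FEAS, MSF and OTS are NP-hard on cacti with maximum degree $3$.
\end{theorem}
\begin{proof}
Multiplying all numbers by $n$, we may assume $w\ge n$.
For each $i$ take a generator $g_i$, a load $l_i$ with demand $a_i+2$, a bus $v_i$, and the lines
\[
[g_il_i]_{a_i+1},\qquad [v_il_i]_1,\qquad [g_iv_i]_{a_i}.
\]
Add a path $u_1\cdots u_n$ and the lines $[v_iu_i]$, all with capacity $\sum_j a_j$, and give $u_n$ the demand $w-n$.
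This is a cactus with maximum degree $3$.
By Lemma~\ref{lem:feas} it suffices to consider FEAS.

\textbf{Case 1:} the network is feasible.
Both lines at $l_i$ are congested towards $l_i$, so $\Theta_{v_i}-\Theta_{g_i}=a_i$.
Let $I$ be the set of $i$ for which $[g_iv_i]$ is on.
The flow $f_i$ from $v_i$ to $u_i$ is $a_i-1$ for $i\in I$ and $-1$ otherwise.
Conservation along the path gives $\sum_i f_i=w-n$, that is, $\sum_{i\in I}a_i=w$.

\textbf{Case 2:} $\sum_{i\in I}a_i=w$.
Switch off $[g_iv_i]$ for $i\notin I$, use the flows of Case~1, and send $f_1+\dots+f_i$ from $u_i$ to $u_{i+1}$.
The capacities hold because $|f_i|\le a_i$.
To realize these flows, choose the angles along the path one by one, and then shift the angles of each triangle by a constant to match the flow on $[v_iu_i]$.
\end{proof}

\section{N-level Tree Networks}
We next treat trees with extra lines inside their levels.
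We keep the ladder of \cite[Theorem~2]{LGV14}, but determine all its angles at once by comparing two paths.
We obtain hardness already for FEAS, so no generators have to be added for OTS.

\begin{definition}
An \emph{$h$-level tree network} consists of an ordered rooted spanning tree and some extra lines.
The root, on level $0$, is the only generator, and all leaves are loads.
Each extra line joins two consecutive buses of the same level, and that level is at most $h$.
\end{definition}

\begin{theorem}\label{thm:tree}
FEAS, MSF and OTS are NP-hard on 2-level tree networks.
\end{theorem}
\begin{proof}
Take a Subset Sum instance and put $m:=1+\sum_i a_i$.
The generator $g$ has children $t$ and $u$.
The children of $t$ are $v_0,\dots,v_n$, with $\overline{L}_{v_i}:=m$.
The only child of $u$ is $l$, with demand $m+1$.
Call the path $g,t,v_0,\dots,v_n,l$ the \emph{spine}.
Its first line has capacity and susceptance $m+w$, and its other $n+2$ lines have capacity and susceptance $m$.
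The remaining lines are
\[
[gu]_1^1,\qquad [ul]_1^{1/(n+2)},\qquad\text{and the \emph{chords} } [tv_i]_{a_i}^{a_i/(i+1)}\quad(1\le i\le n).
\]
Again it suffices to consider FEAS.

\textbf{Case 1:} the network is feasible.
Both lines at $l$ are congested towards $l$.
So one unit flows along $g,u,l$, which gives $\Theta_l-\Theta_g=n+3$, and $m$ units flow from $v_n$ to $l$.
The chords together carry less than $m$.
Conservation on the sets $\{v_j,\dots,v_n\}$ and $\{t,v_0,\dots,v_n\}$ therefore shows that the whole spine is on.
Each of its $n+3$ lines raises the angle by at most $1$, hence by exactly $1$.
Thus $t$ receives $m+w$, sends $m$ to $v_0$, and sends $a_i$ along each chord $[tv_i]$ that is on.
These $a_i$ sum to $w$.

\textbf{Case 2:} $\sum_{i\in I}a_i=w$.
Switch off the chords with $i\notin I$, give the spine the angles $0,1,\dots,n+3$, and put $\Theta_u:=1$.
This is feasible, with load $a_i$ at $v_i$ for $i\in I$ and load $0$ at the other $v_i$.
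\end{proof}

\section{Approximation Complexity}\label{sec:approx}
This section proves the main result.
We state the source problem in a form that will also serve for planar networks.

\begin{definition}
A \emph{path instance} $(H,g,l,k)$ consists of a graph $H$, two non-adjacent vertices $g$ and $l$ of degree $1$, and an integer $2\le k\le|V(H)|$ such that no $g$--$l$ path is longer than $k$.
It is \emph{solvable} if some $g$--$l$ path has length $k$.

Its \emph{base network} $\B$ has the edges of $H$ as lines of capacity $1$, together with the line $[gl]_k$.
The bus $g$ is a generator and $l$ has demand $k+1$.
\end{definition}

It is NP-complete to decide whether a graph with $r$ vertices has a Hamiltonian path between two given vertices \cite{GJ79}.
Attaching new leaves $g$ and $l$ to these two vertices and setting $k:=r+1$ gives an equivalent path instance.
So solvability is NP-hard.

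\begin{lemma}\label{lem:base}
Let $(H,g,l,k)$ be a path instance.
\begin{enumerate}
\item[(a)] If it is solvable, then $\B$ is feasible.
\item[(b)] If it is not solvable, then in every feasible solution the lines of $\B$ deliver at most $k$ to $l$.
This applies to $\B$ and to every extension of $\B$ whose new lines meet $\B$ only in $g$ and $l$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Keep on only $[gl]$ and a $g$--$l$ path of length $k$ in $H$, and give the path the angles $0,1,\dots,k$.
The path carries $1$ and $[gl]$ carries $k$.

(b) The two lines of $\B$ at $l$ have capacities $k$ and $1$.
Suppose they deliver more than $k$.
Then $[gl]$ carries more than $k-1$, so $\Theta_l-\Theta_g>k-1$.
Also, a positive flow reaches $l$ through $H$.
Every bus of $H$ other than $g$ and $l$ conserves flow within $H$, so some $g$--$l$ path of $H$ is on.
Each of its lines raises the angle by at most $1$.
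Its length therefore exceeds $k-1$, and the instance is solvable.
\end{proof}

In the next two theorems $c$ is any fixed positive integer and $n$ is the number of buses.

\begin{theorem}\label{thm:msf}
Unless $\mathrm{P}=\mathrm{NP}$, MSF has no $2^{n^c}$-approximation, even on feasible networks with one generator, two loads and unit susceptances.
If the parameters are further restricted to integers in $O(n^{c+1})$, it has no $n^c$-approximation.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node[draw,minimum size=7mm] (g) at (0,0) {$g$};
\node[draw,circle,label=right:{demand $k+1$}] (l) at (7,0) {$l$};
\node[draw,circle,label=below:{load between $0$ and $M$}] (m) at (3.5,-1.3) {$l'$};
\node[draw,dashed,rounded corners,inner sep=6pt] (h) at (3.5,1.4) {$H-\{g,l\}$};
\draw (g) -- node[above] {$1$} (h);
\draw (h) -- node[above] {$1$} (l);
\draw (g) -- node[above] {$k$} (l);
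\draw (g) -- node[below] {$M$} (m);
\draw (m) -- node[below] {$1$} (l);
\end{tikzpicture}
\caption{The network of Theorem~\ref{thm:msf}. Lines are labelled with their capacities.}
\label{fig:msf}
\end{figure}

\begin{proof}
Take a path instance.
Put $n:=|V(H)|+1$, let $\rho$ be $2^{n^c}$ or $n^c$, and put $M:=2k\rho$.
This number has polynomially many bits, and in the second case it is $O(n^{c+1})$.
Add to $\B$ a load $l'$ with $0\le L_{l'}\le M$ and the lines $[gl']_M$ and $[l'l]_1$, as in Figure~\ref{fig:msf}.
We normalize $\Theta_g=0$.

The network is always feasible: switch off all of $H$ and set $\Theta_{l'}:=k-1$ and $\Theta_l:=k$.
This serves $k+1$ at $l$ and $k-2$ at $l'$.

\textbf{Case 1:} the instance is solvable.
Serve $l$ by Lemma~\ref{lem:base}(a), switch off $[l'l]$ and set $\Theta_{l'}:=M$.
The total load is $M+k+1>2k\rho$.

\textbf{Case 2:} the instance is not solvable.
Consider any feasible solution.
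By Lemma~\ref{lem:base}(b), the line $[l'l]$ carries one unit to $l$.
The line $[gl]$ is on, because the other two lines at $l$ supply at most $2<k+1$.
Hence $\Theta_{l'}=\Theta_l-1\le k-1$.
So $l'$ receives at most $k-1$ from $g$ and passes one unit on.
The total load is at most $(k+1)+(k-2)<2k$.

A $\rho$-approximation thus returns a value above $2k$ exactly when the instance is solvable.
\end{proof}

Since $2^{(\log n)^{1-\epsilon}}\le n$, and $\mathrm{P}=\mathrm{NP}$ would put NP in quasi-polynomial time, Theorem~\ref{thm:msf} contains \cite[Theorem~3]{LGV14}, already with polynomially bounded parameters.
This is also true if $n$ in that statement is read as the input length.
Indeed, for $\rho=n^3$ our networks have $O(n^2\log n)$ bits, which is eventually less than $\rho$.

For OTS the additional bus is a generator.

\begin{theorem}\label{thm:ots}
Unless $\mathrm{P}=\mathrm{NP}$, OTS has no $2^{n^c}$-approximation, even on feasible networks with one load, two generators of positive cost and unit susceptances.
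If the parameters are further restricted to integers in $O(n^{c+1})$, it has no $n^c$-approximation.
\end{theorem}
\begin{proof}
Choose $n$, $\rho$ and $M$ as before.
Add to $\B$ a generator $g'$ and the line $[g'l]_1$, and set $c_g:=1$ and $c_{g'}:=M$.
Congesting $[gl]$ and $[g'l]$ with all other lines off is always feasible.
If the instance is solvable, Lemma~\ref{lem:base}(a) gives a solution of cost $k+1$ with $[g'l]$ off, so a $\rho$-approximation pays at most $\rho(k+1)\le M$.
Otherwise Lemma~\ref{lem:base}(b) forces $g'$ to produce one unit, and every feasible solution costs $M+k>M$.
\end{proof}

\section{Planar Networks}
To restrict these results to planar networks with maximum degree $3$, we only have to choose the path instance suitably.
We use the theorem of Garey, Johnson and Tarjan that Hamiltonian Cycle is NP-complete on cubic planar graphs \cite{GJT76}.
We spell out the passage from cycles to paths, because the graph has to stay planar when $[gl]$ is added.

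\begin{lemma}\label{lem:planar}
Solvability is NP-hard for path instances in which $H$ together with the edge $gl$ is planar and has maximum degree $3$.
\end{lemma}
\begin{proof}
Let $F$ be a cubic planar graph with $r$ vertices, and obtain $F'$ by subdividing each edge once.
Pick a vertex $v$ of $F$ and let $x,y,z$ be its neighbours in $F'$.
Form $H$ from $F'-v$ by adding vertices $g,a,b,l$ and the edges
\[
ga,\quad ax,\quad ay,\quad by,\quad bz,\quad bl,
\]
and put $k:=2r+2\le|V(H)|$.
The paths $x,a,y,b,z$ and $a,g,l,b$ can be drawn without crossings in the space left by $v$ and its edges.
So $H+gl$ is planar, and its degrees are at most $3$.

A $g$--$l$ path of $H$ has the form $g,a,p,\dots,q,b,l$ with $p\in\{x,y\}$ and $q\in\{y,z\}$.
If $p=q$, its length is $4<k$.
Otherwise it is two edges longer than the cycle $v,p,\dots,q,v$ of $F'$.
Every cycle of $F'$ through $v$ arises in this way, since $(p,q)$ can be any of $(x,y)$, $(x,z)$ and $(y,z)$.
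A cycle of $F'$ has length at most $2r$, with equality exactly when it subdivides a Hamiltonian cycle of $F$.
Hence $(H,g,l,k)$ is a path instance, and it is solvable if and only if $F$ is Hamiltonian.
\end{proof}

\begin{corollary}\label{cor:planar}
On planar networks with maximum degree $3$, FEAS, MSF and OTS are strongly NP-hard, even with one generator and one load.
Theorems~\ref{thm:msf} and~\ref{thm:ots}, with the numbers of generators and loads stated there, also hold on planar networks with maximum degree $3$.
\end{corollary}
\begin{proof}
Use the instances of Lemma~\ref{lem:planar}.
By Lemma~\ref{lem:base}, $\B$ is feasible exactly when the instance is solvable, and its parameters are integers bounded by $k+1$.
With Lemma~\ref{lem:feas} this gives the first claim.
The buses $g$ and $l$ have degree $2$ in $\B$.
Drawing the path $g,l',l$ alongside $[gl]$, or attaching the leaf $g'$ to $l$, therefore preserves both planarity and the degree bound.
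\end{proof}

In particular, unless $\mathrm{P}=\mathrm{NP}$, neither optimization problem has a fully polynomial-time approximation scheme on planar networks with maximum degree $3$.

\end{document}
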